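\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}_J}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\xs}{x^\epsilon_\nu}

\title{SHARP ERROR BOUNDS FOR THE REGULARIZED SAMPLE AVERAGE APPROXIMATION OF TWO-STAGE COURNOT-NASH GAMES WITH MANY AGENTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-stage stochastic Cournot-Nash game can be solved by the regularized sample average approximation of Jiang, Shi, Wang and Chen. They proved convergence when first the sample size $\nu$ tends to infinity and then the regularization parameter $\epsilon$ tends to zero. Under the same hypotheses, we determine the worst-case error of the method, up to constant factors, as a function of $\nu$, $\epsilon$ and the number of agents $J$. Measured by the potential of the game, the error has order
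\[
\min\{1,\epsilon J\}+\min\{1,\ J/\nu,\ (J/\nu^2)^{1/3}\},
\]
and no estimator improves on the second term. Thus the method converges uniformly if and only if $\epsilon J\to0$ and $\nu/\sqrt J\to\infty$. We also find the exact order when the demand slope has bounded mean, and when the linear production costs are bounded away from zero. In the latter case $\log J$ replaces $\sqrt J$. The square-root sample bound for the first-stage solution is extended to nonlinear monotone games with unbounded data.
\end{abstract}

\section{Introduction}

We study the computation of equilibria in a two-stage stochastic Cournot-Nash game with $J$ agents. Each agent fixes a production quantity before the market conditions are known and later decides how much of it to supply. The equilibrium conditions form a two-stage stochastic variational inequality (SVI) whose second stage is monotone but may have many solutions. Our question is how many scenarios, and how small a regularization parameter, are needed to approximate the equilibrium when $J$ is large.

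Two-stage and multistage SVIs were developed by Rockafellar and Wets \cite{RW} and by Chen, Pong and Wets \cite{CPW}. Rockafellar and Sun \cite{RS} showed how to solve monotone problems with finitely many scenarios by progressive hedging. Chen, Sun and Xu \cite{CSX} analyzed a discretization of strongly monotone two-stage linear complementarity problems. Chen, Shapiro and Sun \cite{CSS} proved exponential convergence of the sample average approximation (SAA) of two-stage generalized equations.

The game considered here was introduced by Jiang, Shi, Wang and Chen \cite{JSWC}. They regularized its second stage with a parameter $\epsilon>0$ and then drew $\nu$ samples. Their main theorem states that the resulting first-stage solutions $\xs$ satisfy
\begin{equation}\label{old}
\limsup_{\epsilon\downarrow0}\ \lim_{\nu\to\infty}\xs\subseteq S^*
\end{equation}
with probability (w.p.) 1, where $S^*$ is the first-stage solution set of a fixed game. Jiang and Li \cite{JL} extended the convergence analysis of regularized SAA to more general monotone second stages, and Jiang and Sun \cite{JS} obtained polynomial rates for multistage SVIs. Recently, Chen, Guo and Lee \cite{CGL} proved discretization error bounds for differential two-stage complementarity problems. For regularized problems, their constants may depend on the regularization parameter.

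Cournot games with linear demand have a potential; see Slade \cite{Sl} and Monderer and Shapley \cite{MS}. The theory of strongly convex stochastic programs therefore also applies. Shalev-Shwartz et al.\ \cite{SSSS}, Milz \cite{Mi}, and Liu and Tong \cite{LT} bound the SAA error in terms of the squared norm or the variance of the stochastic gradient, divided by $\nu$. In the present game these quantities can be of order $J$. For $\epsilon=0$ one thus obtains a mean square error $O(J/\nu)$, which is informative only if there are more scenarios than agents. Logarithmic dependence on the dimension is known for mirror descent on an $\ell_1$-ball of fixed radius \cite{NJLS}, but the hypotheses of \cite{JSWC} provide no such ball. To our knowledge, the correct dependence on $J$ has not been determined, either for the method of \cite{JSWC} or for any other method.

The contributions of this paper are the following.
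\begin{itemize}
\item Under the hypotheses of \cite{JSWC}, we replace \eqref{old} by an explicit error bound for all $J$, $\nu$ and $\epsilon$. It controls the production vector, the supply in unseen scenarios, and the gain of any agent from deviating. Its sampling term $\min\{1,J/\nu,(J/\nu^2)^{1/3}\}$ lowers the required sample size from order $J$ to order $\sqrt J$.
\item We prove that the bound is attained up to a constant factor, with no logarithmic gap, and that no estimator has a smaller sampling term. This gives a necessary and sufficient condition for uniform convergence (Theorem \ref{thm:main} and Corollary \ref{cor:iff}).
\item The same theorem gives the exact dependence on a lower bound for the linear production costs and on an upper bound for the mean demand slope.
\item For nonlinear monotone games, we prove joint convergence in $(\epsilon,\nu)$ and a square-root sample bound for the first-stage solution. Neither a potential nor bounded data is required.
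\end{itemize}

Section 2 recalls the model and defines the class of games. Section 3 derives an integral formula for the second-stage potential, on which the upper bound rests. Section 4 proves the upper and lower bounds and combines them into the main theorem. Section 5 treats nonlinear games, and Section 6 concludes. Two longer proofs are placed in the Appendix.

\section{The two-stage game and its regularized SAA}

Throughout, $J\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\one$ is the vector of ones. We write $v_+$ and $v_-$ for the componentwise positive and negative parts of $v$, and $\log$ for the natural logarithm.

Agent $j$ produces $x_j\ge0$ at the cost $\frac12c_jx_j^2+a_jx_j$. A scenario $\xi=(p,\gamma)\in\R^J\times\R$ is then drawn from a distribution $P$. Here $p_j$ is the benchmark price net of the agent's unit supply cost, and $\gamma$ is the slope of the inverse demand curve. The agent supplies $y_j(\xi)\in[0,x_j]$ and earns $(p_j-\gamma\one^Ty(\xi))y_j(\xi)$. Each agent chooses the pair $(x_j,y_j(\cdot))$ to maximize expected profit, given the pairs chosen by the others.

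Let $C=\operatorname{diag}(c_1,\dots,c_J)$ and $\Pi=\gamma(\one\one^T+I)$. As in \cite{JSWC}, equilibria are described by the stochastic complementarity problem (SCP)
\begin{equation}\label{scp}
\begin{aligned}
0&\le x&&\perp\ Cx+a-\E[\lambda(\xi)]\ge0,\\
0&\le y(\xi)&&\perp\ \Pi y(\xi)+\lambda(\xi)-p\ge0,\\
0&\le\lambda(\xi)&&\perp\ x-y(\xi)\ge0,
\end{aligned}
\end{equation}
where $\lambda$ is integrable. The last two lines, called the second-stage system, hold for almost every $\xi$. Given independent samples $\xi_\ell=(p_\ell,\gamma_\ell)$ from $P$ and $\epsilon\ge0$, the regularized SAA problem is
\begin{equation}\label{saa}
\begin{aligned}
0&\le x&&\perp\ Cx+a-\tfrac1\nu\textstyle\sum_{\ell=1}^\nu\lambda_\ell\ge0,\\
0&\le y_\ell&&\perp\ \Pi_\ell y_\ell+\lambda_\ell-p_\ell\ge0,\\
0&\le\lambda_\ell&&\perp\ x-y_\ell+\epsilon\lambda_\ell\ge0,\qquad\ell=1,\dots,\nu.
\end{aligned}
\end{equation}
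We denote its first-stage solution by $\xs$, and the average over the sample by $\E_\nu$.

The hypotheses of \eqref{old} are $c_j>0$, $a_j>0$, $p_j\le p_0$ and $\gamma\ge\gamma_0$, with positive constants $p_0$ and $\gamma_0$. Divide $(x,y)$ by $p_0/\gamma_0$, $(p,a,\lambda)$ by $p_0$, and $(\gamma,C)$ by $\gamma_0$, and multiply $\epsilon$ by $\gamma_0$. Both systems keep their form, so we may take $p_0=\gamma_0=1$. Now fix
\[
c>0,\qquad\alpha\in[0,\tfrac14],\qquad\Gamma\in[1,\infty].
\]

\begin{assumption}\label{ass}
For all $j$ and all scenarios, $p_j\le1$ and $\gamma\ge1$. Moreover, $c_j\ge c$, $a_j\ge\alpha$ and $\E[\gamma]\le\Gamma$.
\end{assumption}

Let $\G$ be the class of games $(C,a,P)$ with $J$ agents that satisfy Assumption \ref{ass}. The assumption is in force everywhere except in Section 5. With $\alpha=0$, $\Gamma=\infty$ and $c=\min_jc_j$, it adds nothing to the hypotheses of \cite{JSWC}. All games used in our lower bounds have $a_j>0$, so they satisfy those hypotheses as well.

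\section{Structure of the two-stage SCP}

In this section we express the equilibrium through a potential and define our measure of error. For $x\ge0$, let
\[
\phi(y,\xi)=p^Ty-\tfrac12y^T\Pi y,\qquad W(x,\xi)=\max_{0\le y\le x}\phi(y,\xi),
\]
and let $y(x,\xi)$ be the unique maximizer. The second-stage system is the KKT system of this problem, so each of its solutions has $y=y(x,\xi)$. Define
\[
T(x,\xi)=\one^Ty(x,\xi),\qquad\lambda(x,\xi)=\big(p-\Pi y(x,\xi)\big)_+,
\]
and
\begin{equation}\label{u}
u(b,x,\xi)=\sum_{j=1}^J\min\{x_j,(p_j/\gamma-b)_+\},\qquad b\ge0.
\end{equation}
We write $\|v\|_\Pi^2=v^T\Pi v=\gamma(\|v\|^2+(\one^Tv)^2)$, and we omit $\xi$ when it is fixed.

\begin{proposition}\label{prop:second}
Fix $\xi$ and $x,x'\ge0$.
\begin{enumerate}
\item[(i)] The pair $(y(x),\lambda(x))$ solves the second-stage system, and
\[
y_j(x)=\min\{x_j,(p_j/\gamma-T(x))_+\},\qquad
\lambda_j(x)=(p_j-\gamma T(x)-\gamma x_j)_+\in[0,1].
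\]
In particular, $T(x)=u(T(x),x)$.
\item[(ii)] Every solution $(y,\lambda)$ of the second-stage system at $x$ satisfies $\lambda^Tx\le\frac14$ and
\[
W(x')\le W(x)+\lambda^T(x'-x)-\tfrac12\|y(x')-y(x)\|_\Pi^2.
\]
\item[(iii)] $0\le W(x)+\lambda(x)^T(x'-x)-W(x')\le\gamma\|x'-x\|_1^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $y=y(x)$ and $g=p-\Pi y$. By optimality, $y_j$ is the projection of $y_j+g_j/\gamma=p_j/\gamma-T(x)$ onto $[0,x_j]$. This gives both formulas. Moreover, $g_j>0$ implies $y_j=x_j$, and $g_j<0$ implies $y_j=0$. Hence $(y,g_+)$ solves the second-stage system.

(ii) Complementarity gives
\[
\lambda^Tx=\lambda^Ty=y^T(p-\Pi y)\le T(x)-T(x)^2\le\tfrac14.
\]
For $y'=y(x')$ we have $(p-\Pi y)^Ty'\le\lambda^Ty'\le\lambda^Tx'$. Insert these relations in the identity $\phi(y')=\phi(y)+(p-\Pi y)^T(y'-y)-\frac12\|y'-y\|_\Pi^2$.

(iii) Suppose $T(x)\ge T(x')$. Since $u$ is nonincreasing in $b$,
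\[
T(x)-T(x')\le u(T(x'),x)-u(T(x'),x')\le\|x-x'\|_1.
\]
By symmetry and (i), $\|\lambda(x)-\lambda(x')\|_\infty\le2\gamma\|x-x'\|_1$ for all $x,x'\ge0$. Put $v=x'-x$. By (ii), the function $t\mapsto W(x+tv)$ on $[0,1]$ has the continuous supergradient $\lambda(x+tv)^Tv$, which is therefore its derivative. The middle expression in (iii) is nonnegative by (ii), and it equals
\[
\int_0^1\big(\lambda(x)-\lambda(x+tv)\big)^Tv\,dt\le\gamma\|v\|_1^2.\qedhere
\]
\end{proof}

The next formula removes the maximization from $W$. For each $b$, its integrand depends on $x$ only through the sum \eqref{u}, which has one term per agent.

\begin{theorem}\label{thm:integral}
For every $x\ge0$ and every $\xi$,
\begin{equation}\label{integral}
W(x,\xi)=\gamma\int_0^{1/\gamma}\min\{b,u(b,x,\xi)\}\,db.
\end{equation}
In particular, $0\le W(x,\xi)\le1/(2\gamma)$.
\end{theorem}

\begin{proof}
Write $y=y(x)$ and $T=T(x)$. Since $u(T,x)=T$ and $u$ is nonincreasing in $b$, the integrand equals $b$ for $b\le T$ and $u(b,x)$ for $b\ge T$. It vanishes for $b\ge1/\gamma$. The formula for $y_j$ gives
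\[
\int_T^\infty\min\{x_j,(p_j/\gamma-b)_+\}\,db=(p_j/\gamma-T)y_j-\tfrac12y_j^2.
\]
Hence the right side of \eqref{integral} is $\frac\gamma2T^2+p^Ty-\gamma T^2-\frac\gamma2\|y\|^2=\phi(y)$.
\end{proof}

Define the potential and its sample version on $\R^J_+$ by
\[
f(x)=\tfrac12x^TCx+a^Tx-\E[W(x,\xi)],\qquad
f_\nu(x)=\tfrac12x^TCx+a^Tx-\E_\nu[W(x,\xi)].
\]

\begin{proposition}\label{prop:pot}
The function $f$ has a unique minimizer $x^*$ on $\R^J_+$. Problem \eqref{scp} is solvable, and every solution has $x=x^*$ and $y(\xi)=y(x^*,\xi)$ almost surely. For $x\ge0$, the error $\Err(x):=f(x)-f(x^*)$ satisfies
\begin{equation}\label{growth}
\Err(x)\ge\frac c2\|x-x^*\|^2+\frac12\E\big[\|y(x,\xi)-y(x^*,\xi)\|_\Pi^2\big].
\end{equation}
At the strategy profile $(x,y(x,\cdot))$, no agent can gain more than $\Err(x)$ by a unilateral deviation.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:second}, $W(\cdot,\xi)$ is concave with gradient $\lambda(x,\xi)\in[0,1]^J$. Thus $f$ is continuous and strongly convex, and it has a unique minimizer $x^*$. By dominated convergence, its derivative in a feasible direction $v$ is $(Cx+a-\E[\lambda(x,\xi)])^Tv$. Hence $(x^*,y(x^*,\cdot),\lambda(x^*,\cdot))$ solves \eqref{scp}.

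Let $(\bar x,\bar y,\bar\lambda)$ be any solution. The first line of \eqref{scp} gives $(C\bar x+a-\E[\bar\lambda])^T(x-\bar x)\ge0$ for $x\ge0$. Together with Proposition \ref{prop:second}(ii), this yields
\[
f(x)-f(\bar x)\ge\frac c2\|x-\bar x\|^2+\frac12\E\big[\|y(x,\xi)-\bar y(\xi)\|_\Pi^2\big].
\]
Therefore $\bar x=x^*$ and \eqref{growth} holds.

Finally, when only agent $j$ changes strategy, its profit in each scenario changes by the same amount as $\phi(y,\xi)-\frac12x^TCx-a^Tx$. If $x'$ is the new production vector, the expected gain is therefore at most $f(x)-f(x')\le\Err(x)$.
\end{proof}

For $\epsilon=0$, Proposition \ref{prop:pot} applied to the empirical distribution shows that $\xs$ exists and is unique. For $\epsilon>0$, dividing the second-stage rows of \eqref{saa} by $\nu$ gives a linear complementarity problem with a positive definite matrix. Such a problem has exactly one solution \cite[Theorem 3.1.6]{CPS}.

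\section{Convergence analysis}

We first bound the effect of regularization, then add the sampling error, and finally show that both bounds are attained. The two errors will have the orders
\begin{equation}\label{rates}
\beta=\min\{1,\ \epsilon J,\ \Gamma\epsilon^2J^2\},\qquad
\rho=\min\left\{1,\ \frac J\nu,\ \Big(\frac J{\nu^2}\Big)^{1/3},\ \sqrt{\frac L{\alpha\nu}}\right\},
\end{equation}
where $L=\log(\ee+J\alpha^{3/2}\nu^{-1/2})$. The last entry of $\beta$ is omitted if $\Gamma=\infty$, and the last entry of $\rho$ is omitted if $\alpha=0$.

\subsection{Error of the regularization}

Let $d(\xi)=\gamma^{-1}\min\{1,\epsilon J\gamma\}^2$. Then $0\le d\le\min\{1,\epsilon J,\gamma\epsilon^2J^2\}$, so $\E[d]\le\beta$. We treat the regularized multipliers as inexact gradients of $W$, in the spirit of \cite{DGN}.

\begin{lemma}\label{lem:reg}
For every sample and every $\epsilon\ge0$, the vector $x=\xs$ satisfies
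\begin{equation}\label{almost}
f_\nu(x)-f_\nu(x')\le\E_\nu[d]-\frac c2\|x-x'\|^2\qquad\text{for all }x'\ge0.
\end{equation}
Moreover, both $x=\xs$ and $x=x^*$ satisfy
\begin{equation}\label{budget}
x^TCx+a^Tx\le\tfrac14.
\end{equation}
\end{lemma}

\begin{proof}
Put $z_\ell=x+\epsilon\lambda_\ell$. Then $(y_\ell,\lambda_\ell)$ solves the unregularized second-stage system at $z_\ell$. We claim that $\lambda_\ell=\lambda(z_\ell,\xi_\ell)$. For $\epsilon=0$, the multipliers can be chosen in this way by the proof of Proposition \ref{prop:pot}. Let $\epsilon>0$. If $\lambda_{\ell j}>0$, then $y_{\ell j}=z_{\ell j}>0$, so $\lambda_{\ell j}=(p_\ell-\Pi_\ell y_\ell)_j$. If $\lambda_{\ell j}=0$, then $(p_\ell-\Pi_\ell y_\ell)_j\le0$. This proves the claim, and in particular $\|z_\ell-x\|_1\le\epsilon J$.

Let $D_\ell=W(z_\ell,\xi_\ell)+\lambda_\ell^T(x-z_\ell)-W(x,\xi_\ell)$. Proposition \ref{prop:second}(iii) gives $D_\ell\le\gamma_\ell\epsilon^2J^2$, and Theorem \ref{thm:integral} gives $D_\ell\le W(z_\ell,\xi_\ell)\le1/\gamma_\ell$. Thus $D_\ell\le d(\xi_\ell)$. Applying Proposition \ref{prop:second}(ii) at $z_\ell$, we obtain
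\[
W(x',\xi_\ell)-W(x,\xi_\ell)\le\lambda_\ell^T(x'-x)+d(\xi_\ell).
\]
Averaging over $\ell$ and using $(Cx+a-\frac1\nu\sum_\ell\lambda_\ell)^T(x'-x)\ge0$ proves \eqref{almost}.

By complementarity and Proposition \ref{prop:second}(ii),
\[
x^TCx+a^Tx=\frac1\nu\sum_\ell\lambda_\ell^Tx\le\frac1\nu\sum_\ell\lambda_\ell^Tz_\ell\le\frac14.
\]
In the same way, $x^{*T}Cx^*+a^Tx^*=\E[\lambda(x^*,\xi)^Tx^*]\le\frac14$.
\end{proof}

\subsection{Error of the regularized SAA model}

For $\tau\ge0$, let $g_\tau(x)=\frac c2\|x-x^*\|^2+\tau\|x-x^*\|_1$ and
\[
Z_\tau=\sup_{x\ge0}\big\{(f-f_\nu)(x)-(f-f_\nu)(x^*)-g_\tau(x)\big\}.
\]
Penalized suprema of this type are used in learning theory; see \cite{LRS}. The following lemma is the main estimate of the paper.

\begin{lemma}\label{lem:unif}
We have $\E[Z_0]\le2J/(c\nu)$. Moreover, for all $\tau\ge0$ and $\theta>0$,
\begin{equation}\label{unif}
\E[Z_\tau]\le15\theta+\frac{2J}{c\,\theta^2\nu^2}\exp(-\theta\nu\tau).
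\end{equation}
\end{lemma}

The proof is in the Appendix. It uses \eqref{integral} to replace the supremum over $\R^J_+$ by a penalized maximum over sets of agents.

\begin{theorem}\label{thm:upper}
For every game in $\G$, every $\nu\ge1$ and every $\epsilon\ge0$,
\[
\E[\Err(\xs)]\le\beta+\Big(16+\frac2c\Big)\rho.
\]
For $s>0$, the probability that $\Err(\xs)$ exceeds the right side by more than $s$ is at most $\exp(-\nu s^2/2)$.
\end{theorem}

\begin{proof}
By \eqref{budget} and Theorem \ref{thm:integral}, $f(\xs)\le\frac14$ and $f(x^*)\ge-\frac12$. Hence $\Err(\xs)\le1$ for every sample, which settles the case $\rho=1$.

Inequality \eqref{almost} with $x'=x^*$ and the definition of $Z_\tau$ give
\begin{equation}\label{decomp}
\Err(\xs)\le\E_\nu[d]+Z_\tau+\tau\|\xs-x^*\|_1.
\end{equation}
Take $\tau=0$. By Lemma \ref{lem:unif}, the mean of the right side is at most $\beta+2J/(c\nu)$. By \eqref{unif} with $\theta=(J/\nu^2)^{1/3}$, it is also at most $\beta+(15+2/c)(J/\nu^2)^{1/3}$.

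If $\alpha>0$, take instead $\theta=\sqrt{L/(\alpha\nu)}$ and $\tau=\alpha\theta$. By \eqref{budget}, the last term of \eqref{decomp} is at most $\theta(a^T\xs+a^Tx^*)\le\theta/2$. Since $L\ge1$ and $\ee^{-L}\le\sqrt\nu/(J\alpha^{3/2})$,
\[
\frac J{\theta^2\nu^2}\exp(-\theta\nu\tau)=\frac{J\alpha}{L\nu}\,\ee^{-L}\le\frac1{L\sqrt{\alpha\nu}}\le\theta.
\]
Thus $\E_\nu[d]+Z_\tau+\theta/2$ has mean at most $\beta+(16+2/c)\theta$. We have now covered all four entries of $\rho$.

Since $0\le d\le1$ and $|W(x,\xi)-W(x^*,\xi)|\le\frac12$, replacing one sample changes $\E_\nu[d]+Z_\tau$ by at most $2/\nu$. By McDiarmid's inequality \cite{McD}, a function of $\nu$ independent variables with this property exceeds its mean by more than $s$ with probability at most $\exp(-\nu s^2/2)$. This proves the second assertion.
\end{proof}

\subsection{Optimality of the bounds}

We begin with the regularization term. In \eqref{saa}, an agent who produces nothing may still supply a quantity of order $\epsilon$. If there are many such agents, they lower the price.

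\begin{proposition}\label{prop:bias}
For all $\nu\ge1$ and $\epsilon\ge0$,
\[
\sup_{\G}\E[\Err(\xs)]\ge\frac\beta{8(c+2)},\qquad
\sup_{\G}\E\|\xs-x^*\|^2\ge\frac{\min\{1,\epsilon J\}^2}{4(c+2)^2}.
\]
\end{proposition}

\begin{proof}
We may assume $\epsilon>0$. Consider the deterministic game with $p=\one$, a finite constant $\gamma\in[1,\Gamma]$, $C=cI$, $a_1=\frac12$, and $a_j=1$ for $j\ge2$. Proposition \ref{prop:second}(i) shows that its equilibrium is $x_1^*=1/(2(c+2\gamma))$ and $x_j^*=0$ for $j\ge2$.

Write $x=\xs$. By uniqueness, $(y_\ell,\lambda_\ell)=(y,\lambda)$ does not depend on $\ell$. The proof of Lemma \ref{lem:reg} gives $\lambda\le\one$, which forces $x_j=0$ for $j\ge2$. Suppose $x_1>0$, and put $T=\one^Ty$. Then
\[
\lambda_1=cx_1+\tfrac12,\qquad y_1=x_1+\epsilon\lambda_1>x_1+\epsilon/2,\qquad\lambda_1=1-\gamma T-\gamma y_1.
\]
If $y_j<\epsilon/2$ for some $j\ge2$, then $\lambda_j\ge1-\gamma T-\gamma y_j>\lambda_1>\frac12$. This would give $y_j=\epsilon\lambda_j>\epsilon/2$, a contradiction. Hence $T\ge x_1+\epsilon J/2$, and
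\[
cx_1+\tfrac12\le1-2\gamma x_1-\gamma\epsilon J/2,\qquad\text{that is,}\qquad x_1\le(1-\gamma\epsilon J)x_1^*.
\]
Whether or not $x_1>0$, it follows that $x_1^*-x_1\ge x_1^*\min\{1,\gamma\epsilon J\}$. Taking $\gamma=1$ proves the second inequality.

Since $x_1\le x_1^*\le1/(2\gamma)$, we have $y(x)=x$ and $y(x^*)=x^*$. By \eqref{growth},
\[
\Err(x)\ge\frac{c+2\gamma}2(x_1^*-x_1)^2\ge\frac{\min\{1,\gamma\epsilon J\}^2}{8(c+2)\gamma}.
\]
Let $\gamma$ be the point of $[1,\Gamma]$ nearest to $1/(\epsilon J)$. Then $\min\{1,\gamma\epsilon J\}^2/\gamma=\beta$, which proves the first inequality.
\end{proof}

For the sampling term we allow an arbitrary \emph{estimator} $\hat x$, that is, a measurable $\R^J$-valued function of $C$, $a$ and $\xi_1,\dots,\xi_\nu$. We use games in which agents can supply profitably with probability $q$ or $q+h$, and only the $k$ agents of the second kind produce. The reduction to testing is a standard argument of Assouad type \cite{Ts}.

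\begin{lemma}\label{lem:test}
Let $k\ge1$ and $m\ge2$ be integers, and let $0<h\le q\le\frac12$. Suppose that
\begin{equation}\label{cond}
km\le J,\qquad q\ge2\alpha,\qquad kqh\le\tfrac12,\qquad4\nu h^2\le q\log m.
\end{equation}
Then every estimator satisfies
\[
\sup_{\G}\E\|\hat x-x^*\|^2\ge\frac{kh^2}{56(c+2)^2}.
\]
\end{lemma}

The games are constructed in the Appendix. It remains to choose the parameters.

\begin{theorem}\label{thm:lower}
For all $\nu\ge1$, every estimator satisfies
\[
\sup_{\G}\E\|\hat x-x^*\|^2\ge\frac\rho{12000(c+2)^2}.
\]
\end{theorem}

\begin{proof}
It suffices to satisfy the hypotheses of Lemma \ref{lem:test} with $kh^2\ge\rho/200$. Put
\[
k_0=\sqrt\nu\,(4\alpha)^{-3/2}\in[1,\infty],\qquad k_1=\min\{\lfloor J/2\rfloor,\nu^2\}.
\]

\textbf{Case 1:} $k_1\le k_0$. Take
\[
k=k_1,\qquad m=2,\qquad q=\tfrac12\min\{1,(\nu/k^2)^{1/3}\},\qquad h=\tfrac14\sqrt{q/\nu}.
\]
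Clearly $km\le J$. From $k\le k_0$ and $\alpha\le\frac14$ we get $q\ge2\alpha$. From $k\le\nu^2$ we get $q\ge1/(2\nu)$, and hence $h\le q$. Also $kqh=kq^{3/2}/(4\sqrt\nu)\le\frac14$ and $4\nu h^2=q/4\le q\log2$. Since $\lfloor J/2\rfloor\ge J/3$,
\[
kh^2=\tfrac1{32}\min\{k/\nu,(k/\nu^2)^{1/3}\}\ge\rho/96.
\]

\textbf{Case 2:} $k_1>k_0$. Then $\alpha>0$, $J>2k_0$ and $4\alpha\nu>1$. Take $q=2\alpha$ and $m=\lfloor J/k_0\rfloor\ge2$, and put
\[
\Lambda=\min\{\log_2m,\ 4\alpha\nu\}\ge1,\qquad
h=\tfrac14\sqrt{q\Lambda/\nu},\qquad
k=\Big\lceil\frac{k_0}{2\sqrt\Lambda}\Big\rceil.
\]
The two entries of $\Lambda$ give $4\nu h^2\le q\log m$ and $h\le q$, respectively. If $k=1$, then $k\le k_0$ and $kqh\le\frac14$. If $k>1$, then $k\le k_0/\sqrt\Lambda\le k_0$ and $kqh\le k_0q^{3/2}/(4\sqrt\nu)\le\frac14$. In both cases $km\le J$, so \eqref{cond} holds.

Finally, $J\alpha^{3/2}\nu^{-1/2}=J/(8k_0)<(m+1)/8$, so $L\le\log(m^2)\le2\log_2m$. Therefore
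\[
kh^2\ge\frac1{128}\sqrt{\frac\Lambda{\alpha\nu}}\ge\frac1{128}\min\Big\{\sqrt{\frac L{2\alpha\nu}},\ 2\Big\}\ge\frac\rho{200}.\qedhere
\]
\end{proof}

Theorem \ref{thm:upper}, Proposition \ref{prop:bias} and Theorem \ref{thm:lower} together give the main result. We write $A\asymp B$ if $A/B$ lies between two positive constants that depend only on $c$.

\begin{theorem}\label{thm:main}
Let $\beta$ and $\rho$ be given by \eqref{rates}. For all $J\ge2$, $\nu\ge1$, $\epsilon\ge0$, $\alpha\in[0,\frac14]$ and $\Gamma\in[1,\infty]$,
\[
\sup_{\G}\E[\Err(\xs)]\asymp\beta+\rho,\qquad\quad
\inf_{\hat x}\,\sup_{\G}\E\|\hat x-x^*\|^2\asymp\rho.
\]
If $\Gamma<\infty$, then also, with constants depending only on $c$ and $\Gamma$,
\[
\sup_{\G}\E\|\xs-x^*\|^2\asymp\min\{1,\epsilon J\}^2+\rho.
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper} and \eqref{growth}. For the second relation take $\hat x=x^0_\nu$, and for the third use $\beta\le\Gamma\min\{1,\epsilon J\}^2$. The lower bounds follow from Proposition \ref{prop:bias}, Theorem \ref{thm:lower} and \eqref{growth}, since the maximum of two nonnegative numbers is at least half their sum.
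\end{proof}

\begin{corollary}\label{cor:iff}
Fix $c$, $\alpha$ and $\Gamma$, and let $J$ and $\epsilon$ depend on $\nu\to\infty$. Then $\sup_{\G}\E\|\xs-x^*\|^2\to0$ if and only if
\[
\epsilon J\to0\qquad\text{and}\qquad
\begin{cases}
\nu/\sqrt J\to\infty,&\text{when }\alpha=0,\\
\nu/\log J\to\infty,&\text{when }\alpha>0.
\end{cases}
\]
In that case $\Err(\xs)\to0$ and $\|\xs-x^*\|\to0$ w.p.\ 1 along every sequence of games in $\G$. If the condition on $\nu$ fails, no estimator converges uniformly in mean square.
\end{corollary}

\begin{proof}
Each of $\beta$ and $\min\{1,\epsilon J\}$ tends to zero exactly when $\epsilon J\to0$. For $\alpha=0$, $\rho\to0$ exactly when $J/\nu^2\to0$. For $\alpha>0$, the condition $\log J/\nu\to0$ gives $L/\nu\to0$. Conversely, if $\log J/\nu$ is bounded away from zero along a subsequence, then so are all four entries of $\rho$. The assertions on mean square error now follow from Theorems \ref{thm:upper} and \ref{thm:lower}, Proposition \ref{prop:bias} and \eqref{growth}. Almost sure convergence follows from the tail bound in Theorem \ref{thm:upper} and the Borel--Cantelli lemma.
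\end{proof}

Under the hypotheses of \cite{JSWC} alone, the number of scenarios needed for a small worst-case error $\delta$ is thus of order $\min\{J/\delta,\sqrt J/\delta^{3/2}\}$. The method is minimax optimal in order whenever $\epsilon\le\rho/J$. For fixed $\Gamma<\infty$, it suffices that $\epsilon\le\sqrt\rho/J$. For fixed $\alpha>0$, the rate $\rho$ has the same form as the minimax risk for a Gaussian mean in an $\ell_1$-ball, studied by Donoho and Johnstone \cite{DJ}.

\section{Nonlinear monotone games with unbounded data}

In this section we drop Assumption \ref{ass}. In \eqref{scp} and \eqref{saa}, replace $Cx+a$ by $G(x)$ and $\Pi y-p$ by $F(y,\xi)$. We assume that $G$ is strongly monotone with modulus $c$ on $\R^J_+$ and that $F(\cdot,\xi)$ is monotone on $\R^J_+$. We also assume that both problems are solvable. Let $(x^*,y^*,\lambda^*)$ be a solution of the first, with $\lambda^*$ integrable. Let $\xs$ be any measurable choice of first-stage solution of the second.

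The proof below starts from the usual comparison at the true solution, as in \cite{Mi,LT,ADS}. For $\epsilon=0$, part (i) is close to the consistency result of Salim \cite{Sa}. The exponential estimates in part (ii) use a device of Catoni \cite{Ca}.

\begin{theorem}\label{thm:nonlinear}
\begin{enumerate}
\item[(i)] W.p.\ 1, $\xs\to x^*$ as $(\epsilon,\nu)\to(0,\infty)$, with no relation imposed between $\epsilon$ and $\nu$.
\item[(ii)] Suppose that there are finite measurable functions $\pi,R\ge0$ such that
\[
F_j(y,\xi)\ge-\pi(\xi),\qquad y^TF(y,\xi)\ge-R(\xi)\qquad\text{for all }y\ge0\text{ and all }j.
\]
Then, for all $\nu\ge1$, $\epsilon\ge0$ and $\theta>0$,
\begin{equation}\label{nonlin}
c\,\E\|\xs-x^*\|^2\le\frac{4J}{c\,\theta^2\nu^2}+6\,\E\Big[\min\Big\{R,\ \frac{\theta\pi R}2+\frac{\epsilon J\pi^2}4\Big\}\Big].
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Delta=\xs-x^*$ and $\lambda_\ell^*=\lambda^*(\xi_\ell)$. If $0\le v\perp w\ge0$ and $0\le v'\perp w'\ge0$, then $(v-v')^T(w-w')\le0$. Applied to the first lines of the two problems, this gives
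\begin{equation}\label{n1}
c\|\Delta\|^2\le\frac1\nu\sum_\ell\lambda_\ell^T\Delta-\E[\lambda^*]^T\Delta.
\end{equation}
The second lines and the monotonicity of $F$ give $(\lambda_\ell-\lambda_\ell^*)^T(y_\ell-y^*(\xi_\ell))\le0$. The third lines then give
\begin{equation}\label{n2}
(\lambda_\ell-\lambda_\ell^*)^T\Delta\le\epsilon(\lambda_\ell^*-\lambda_\ell)^T\lambda_\ell\le\frac\epsilon4\|\lambda_\ell^*\|^2.
\end{equation}

(i) The left side of \eqref{n2} is also at most $2\|\lambda_\ell^*\|\,\|\Delta\|$. Indeed, the middle term is nonpositive if $\|\lambda_\ell\|\ge\|\lambda_\ell^*\|$, and otherwise we use the Cauchy--Schwarz inequality. Hence, for every integer $K\ge1$,
\[
c\|\Delta\|^2\le\Big(\|\E_\nu[\lambda^*]-\E[\lambda^*]\|+2\,\E_\nu\big[\|\lambda^*\|1_{\{\|\lambda^*\|>K\}}\big]\Big)\|\Delta\|+\frac{\epsilon K^2}4.
\]
The expression in parentheses does not depend on $\epsilon$. By the strong law of large numbers, w.p.\ 1 and for all $K$, the joint upper limit of $\|\Delta\|$ is at most $\frac2c\E[\|\lambda^*\|1_{\{\|\lambda^*\|>K\}}]$. Let $K\to\infty$.

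(ii) If $\lambda_j^*(\xi)>\pi(\xi)$, complementarity forces $x_j^*=y_j^*(\xi)=0$. Replacing $\lambda_j^*$ by $\min\{\lambda_j^*,\pi\}$ therefore gives another solution, and we may assume $\lambda_j^*\le\pi$. Complementarity also gives
\begin{equation}\label{n3}
\lambda_\ell^T\Delta\le\lambda_\ell^T\xs\le\lambda_\ell^Ty_\ell=-y_\ell^TF(y_\ell,\xi_\ell)\le R(\xi_\ell),\qquad\lambda^*(\xi)^Tx^*\le R(\xi).
\end{equation}

Let $r(\xi)$ be the minimum inside the expectation in \eqref{nonlin}; we may assume $\E[r]<\infty$. Set $t(\xi)=1$ where $r=R$, and $t(\xi)=\theta\pi/2<1$ elsewhere. Then $tR+(1-t)\epsilon J\pi^2/4\le r$. Put $\mu=(1-t)\lambda^*$. Combining \eqref{n2} and \eqref{n3} with the weights $1-t$ and $t$, we get
\[
\lambda_\ell^T\Delta\le\mu(\xi_\ell)^T\Delta+r(\xi_\ell).
\]
Since $\Delta_-\le x^*$, we also have $(\lambda^*-\mu)^T\Delta_-\le tR\le r$ for almost every $\xi$. Substitution in \eqref{n1} yields
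\[
c\|\Delta\|^2\le(\E_\nu[\mu]-\E[\lambda^*])^T\Delta_++(\E[\mu]-\E_\nu[\lambda^*])^T\Delta_-+2\E_\nu[r]+\E[r].
\]
Let $U_j=\max\{0,\ \E_\nu[\mu_j]-\E[\lambda_j^*],\ \E[\mu_j]-\E_\nu[\lambda_j^*]\}$. The first two terms on the right add up to at most $\|U\|\,\|\Delta\|$. Hence
\begin{equation}\label{n4}
c\|\Delta\|^2\le\|U\|^2/c+4\E_\nu[r]+2\E[r].
\end{equation}

With $z=\theta\lambda_j^*\in[0,\theta\pi]$, the definition of $t$ gives
\[
\theta\mu_j\le(z-z^2/2)_+\le1-\ee^{-z}\le\log(1+z).
\]
Consequently,
\[
\E[\ee^{\theta\mu_j}]\le1+\theta\E[\lambda_j^*]\le\ee^{\theta\E[\lambda_j^*]},\qquad
\E[\ee^{-\theta\lambda_j^*}]\le1-\theta\E[\mu_j]\le\ee^{-\theta\E[\mu_j]}.
\]
By independence and Markov's inequality, $\Prob(U_j>s)\le2\ee^{-\theta\nu s}$ for $s>0$. Thus $\E[U_j^2]\le4/(\theta\nu)^2$, and taking expectations in \eqref{n4} proves \eqref{nonlin}.
\end{proof}

If $M=\E[\pi R]\in(0,\infty)$, the choice $\theta=(J/(cM\nu^2))^{1/3}$ gives
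\[
c\,\E\|\xs-x^*\|^2\le7\Big(\frac{M^2J}{c\,\nu^2}\Big)^{1/3}+\frac32\,\epsilon J\,\E[\pi^2].
\]
Less is needed for convergence. Suppose that $c$ and the distribution of $(\pi,R)$ do not depend on $J$, and that $\E[R]<\infty$. With $\theta=(J/\nu^2)^{1/3}$, dominated convergence shows that the right side of \eqref{nonlin} tends to zero whenever $\epsilon J\to0$ and $\nu/\sqrt J\to\infty$.

In the linear game with $\gamma>0$, one can take $\pi=\max_j(p_j)_+$ and $R=\pi^2/(4\gamma)$. So, for solvable games, the two uniform bounds on $p$ and $\gamma$ can be replaced by the single condition $\E[\pi^2/\gamma]<\infty$.

\section{Conclusion}

We have determined the worst-case error of the regularized SAA method of \cite{JSWC} in terms of the number of agents, the sample size and the regularization parameter. For small $\epsilon$ the method is minimax optimal in order. The critical sample size is $\sqrt J$ in general, and $\log J$ when the linear costs are bounded away from zero.

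We have not optimized the dependence of the constants on $c$. When $\Gamma=\infty$, the regularization term is sharp for $\Err$, but for $\|\xs-x^*\|^2$ alone our bounds only place it between $\min\{1,\epsilon J\}^2$ and $\min\{1,\epsilon J\}$. This does not affect Corollary \ref{cor:iff}.

\appendix
\section{Appendix}

Let $\sigma_1,\dots,\sigma_\nu$ be independent uniform signs. We use the contraction principle of Ledoux and Talagrand \cite{LeT} in the form given by Meir and Zhang \cite{MZ}. If $g$ and $u_\ell$ are real functions on a set, and each $\psi_\ell$ is $K$-Lipschitz on the range of $u_\ell$, then
\begin{equation}\label{contr}
\E_\sigma\sup_x\Big\{\sum_\ell\sigma_\ell\psi_\ell(u_\ell(x))-g(x)\Big\}\le
\E_\sigma\sup_x\Big\{K\sum_\ell\sigma_\ell u_\ell(x)-g(x)\Big\}.
\end{equation}
To see this, fix all signs except $\sigma_\ell$ and collect the other terms in $H(x)$. Twice the average over $\sigma_\ell$ equals
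\[
\sup_{x,x'}\{\psi_\ell(u_\ell(x))-\psi_\ell(u_\ell(x'))+H(x)+H(x')\}.
\]
Bound the difference by $K|u_\ell(x)-u_\ell(x')|$, drop the absolute value by symmetry in $x$ and $x'$, and repeat for each $\ell$.

\begin{proof}[Proof of Lemma \ref{lem:unif}]
The suprema over $x$ below are suprema of continuous functions, so they are measurable.

\textbf{Step 1: symmetrization.} We have $(f-f_\nu)(x)=\E_\nu[W(x,\xi)]-\E[W(x,\xi)]$, and the term at $x^*$ has mean zero. Let $\xi_1',\dots,\xi_\nu'$ be an independent copy of the sample. Jensen's inequality and symmetry give
\begin{align}
\E[Z_\tau]&\le\E\sup_{x\ge0}\Big\{\frac1\nu\sum_\ell\sigma_\ell\big(W(x,\xi_\ell)-W(x,\xi_\ell')\big)-g_\tau(x)\Big\}\notag\\
&\le\E\sup_{x\ge0}\Big\{\frac2\nu\sum_\ell\sigma_\ell W(x,\xi_\ell)-g_\tau(x)\Big\}.\label{sym}
\end{align}
In the second step, half of $g_\tau$ is assigned to each of the two sums. From now on we fix the sample and bound the expectation over the signs in \eqref{sym}.

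\textbf{Step 2: the bound for $Z_0$.} Substituting $b=s/\gamma_\ell$ in \eqref{integral} gives
\[
W(x,\xi_\ell)=\int_0^1\min\{s/\gamma_\ell,\ u(s/\gamma_\ell,x,\xi_\ell)\}\,ds.
\]
Move the supremum inside the integral and fix $s$. By \eqref{contr}, we may remove the outer minimum. The supremum then splits over the agents, and we obtain the upper bound
\[
\sum_j\E_\sigma\sup_{x_j\ge0}\Big\{\frac2\nu\sum_\ell\sigma_\ell\min\Big\{x_j,\frac{(p_{\ell j}-s)_+}{\gamma_\ell}\Big\}-\frac c2(x_j-x_j^*)^2\Big\}.
\]
Each remaining minimum is a 1-Lipschitz function of $x_j-x_j^*$. Put $\bar\sigma=\frac1\nu\sum_\ell\sigma_\ell$. A second use of \eqref{contr} bounds the sum by
\[
J\,\E_\sigma\sup_{v\in\R}\Big\{2\bar\sigma v-\frac c2v^2\Big\}=\frac{2J}c\,\E_\sigma[\bar\sigma^2]=\frac{2J}{c\nu}.
\]

\textbf{Step 3: passage to a product.} The function $\psi(z)=\min\{1,-\log z\}$ is $\ee$-Lipschitz on $(0,1]$. Since $\gamma_\ell\ge1$, formula \eqref{integral} can be written as
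\[
W(x,\xi_\ell)=\int_0^1w_\ell(b)\,\psi\big(\ee^{-u(b,x,\xi_\ell)/b}\big)\,db,\qquad
w_\ell(b)=\gamma_\ell b\,1_{\{\gamma_\ell b<1\}}\in[0,1].
\]
Write also $g_\tau(x)=\int_0^1g_\tau(x)/(2\sqrt b)\,db$. Move the supremum inside the integral and apply \eqref{contr}. The expectation over the signs in \eqref{sym} is then at most $\int_0^1V(b)\,db$, where
\[
V(b)=\E_\sigma\sup_{x\ge0}\Big\{\frac{2\ee}\nu\sum_\ell\sigma_\ell\,\ee^{-u(b,x,\xi_\ell)/b}-\frac{g_\tau(x)}{2\sqrt b}\Big\}.
\]

\textbf{Step 4: rounding.} We represent $x$ by a random set of agents, an idea borrowed from randomized rounding \cite{RT}. Fix $b\in(0,1)$ and put $v_{\ell j}=(p_{\ell j}/\gamma_\ell-b)_+$. Let $\zeta_1,\dots,\zeta_J$ be independent exponential variables with mean $b$, independent of the signs. Define
\[
A(x)=\{j:\zeta_j\le x_j\},\qquad A^*=A(x^*).
\]
For a set $A$ of agents, let $\chi_\ell(A)=1$ if $\zeta_j>v_{\ell j}$ for all $j\in A$, and let $\chi_\ell(A)=0$ otherwise. Then $\chi_\ell(A(x))=1$ exactly when $\zeta_j>\min\{x_j,v_{\ell j}\}$ for every $j$. Hence
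\begin{equation}\label{round1}
\E_\zeta[\chi_\ell(A(x))]=\ee^{-u(b,x,\xi_\ell)/b}.
\end{equation}

Put $\kappa_j=\frac{\sqrt b}2(c|\zeta_j-x_j^*|+\tau)$. Agent $j$ belongs to the symmetric difference $A(x)\triangle A^*$ only if $\zeta_j$ lies between $x_j$ and $x_j^*$. The density of $\zeta_j$ is at most $1/b$, so
\begin{equation}\label{round2}
\E_\zeta\sum_{j\in A(x)\triangle A^*}\kappa_j\le\frac1{2\sqrt b}\sum_j\int_0^{|x_j-x_j^*|}(cs+\tau)\,ds=\frac{g_\tau(x)}{2\sqrt b}.
\end{equation}
By \eqref{round1} and \eqref{round2},
\[
V(b)\le\E_\zeta\E_\sigma\max_{A\subseteq\{1,\dots,J\}}\Big\{\frac\ee\nu\sum_\ell\sigma_\ell\big(2\chi_\ell(A)-1\big)-\sum_{j\in A\triangle A^*}\kappa_j\Big\}.
\]
Here we have subtracted $\frac\ee\nu\sum_\ell\sigma_\ell$, which has mean zero and does not depend on $A$.

Fix $\zeta$ and $\eta>0$, and denote the expression in braces by $X_A$. Jensen's inequality and the bound $\cosh z\le\ee^{z^2/2}$ give
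\begin{align*}
\E_\sigma\max_AX_A&\le\frac1\eta\log\sum_A\E_\sigma[\ee^{\eta X_A}]
\le\frac1\eta\log\Big(\exp\Big(\frac{\eta^2\ee^2}{2\nu}\Big)\prod_j(1+\ee^{-\eta\kappa_j})\Big)\\
&\le\frac{\eta\ee^2}{2\nu}+\frac1\eta\sum_j\ee^{-\eta\kappa_j}.
\end{align*}
Choose $\eta=2\theta\nu/\sqrt b$, so that $\eta\kappa_j=\theta\nu(c|\zeta_j-x_j^*|+\tau)$. Using the density bound again, we get
\[
\E_\zeta[\ee^{-\eta\kappa_j}]\le\frac2{b\,c\,\theta\nu}\,\ee^{-\theta\nu\tau}.
\]
Therefore
\[
V(b)\le\frac1{\sqrt b}\Big(\ee^2\theta+\frac J{c\,\theta^2\nu^2}\,\ee^{-\theta\nu\tau}\Big).
\]
Integrating over $(0,1)$ and using $2\ee^2<15$ proves \eqref{unif}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
\textbf{Step 1: the games.} Split the first $km$ agents into $k$ groups of size $m$, and let $S$ contain exactly one agent from each group. Under $P_S$, let $\gamma=1$, and let the $p_j$ be independent with values in $\{0,1\}$. Their means are $q+h$ for $j\in S$, $q$ for the other $j\le km$, and $0$ for $j>km$.

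Let $N'$ be binomial with parameters $k-1$ and $q+h$. Set
\[
\delta=\frac h{2(c+2)},\qquad\omega=\E\big[(1-(N'+2)\delta)_+\big],\qquad C=cI,\qquad a_j=(q+h)\omega-c\delta
\]
for all $j$. These costs do not depend on $S$. Since $\delta\le h/4$ and $q+h\le2q$, we have $\omega\ge1-(kqh+h)/2\ge\frac12$. Hence $h\omega\ge(c+2)\delta$, and
\begin{equation}\label{alow}
a_j\ge q\omega+2\delta>q/2\ge\alpha.
\end{equation}
Thus each game $(C,a,P_S)$ belongs to $\G$.

\textbf{Step 2: their equilibria.} Let $x_j=\delta$ for $j\in S$ and $x_j=0$ otherwise. We show that $x=x^*$. Put $N=\sum_{i\in S}p_i$. By Proposition \ref{prop:second}(i), $T=T(x,\xi)$ satisfies $T=N\min\{\delta,(1-T)_+\}$. It follows that
\[
(1-T-\delta)_+=(1-(N+1)\delta)_+.
\]
Indeed, if $1-T\ge\delta$, then $T=N\delta$. Otherwise both sides vanish, because $T\le N\delta$.

For $j\in S$ we obtain $\lambda_j(x,\xi)=p_j(1-(N+1)\delta)_+$. Conditioning on $p_j=1$ gives
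\[
\E[\lambda_j(x,\xi)]=(q+h)\omega=c\delta+a_j.
\]
For $j\notin S$,
\[
\lambda_j(x,\xi)=p_j(1-T)_+\le p_j\big((1-(N+2)\delta)_++2\delta\big).
\]
Here $p_j$ is independent of $N$ and has mean at most $q$, and $N$ stochastically dominates $N'$. By \eqref{alow}, $\E[\lambda_j(x,\xi)]\le q(\omega+2\delta)\le a_j$. Thus the first line of \eqref{scp} holds, and $x=x^*$ by Proposition \ref{prop:pot}.

\textbf{Step 3: testing.} Choose $S$ uniformly at random. Fix a group $B$ and condition on $S\setminus B$. Let $\hat\jmath$ be the first index in $B$ at which $\hat x$ attains its maximum over $B$. If $S\cap B=\{i\}$ and $\hat\jmath\ne i$, then $\hat x_{\hat\jmath}\ge\hat x_i$. The squared error within $B$ is then at least
\[
(\hat x_i-\delta)^2+\hat x_{\hat\jmath}^2\ge\delta^2/2.
\]

Let $Q_i$ be the law of the sample when $S\cap B=\{i\}$. Let $Q_0$ be the law obtained by giving every $p_j$ with $j\in B$ the mean $q$. By \eqref{cond}, the density $\mathcal L_i=dQ_i/dQ_0$ satisfies
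\[
\E_{Q_0}[\mathcal L_i^2]=\Big(1+\frac{h^2}{q(1-q)}\Big)^\nu\le\exp(2\nu h^2/q)\le\sqrt m.
\]
The probability that $\hat\jmath\in S$ is therefore
\[
\frac1m\sum_{i\in B}Q_i(\hat\jmath=i)=\frac1m\E_{Q_0}[\mathcal L_{\hat\jmath}]
\le\frac1m\Big(\sum_{i\in B}\E_{Q_0}[\mathcal L_i^2]\Big)^{1/2}\le m^{-1/4}<\frac67.
\]
Summing over the $k$ groups shows that the mean square error, averaged over $S$, is at least $k\delta^2/14=kh^2/(56(c+2)^2)$. The same bound then holds for at least one $S$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ADS} F.~Areces, J.C.~Duchi and M.~Sommers, Random tilts to find stationary points in stochastic convex optimization, arXiv:2609.17798, 2026.
\bibitem{Ca} O.~Catoni, Challenging the empirical mean and empirical variance: a deviation study, {\it Ann. Inst. H. Poincar\'e Probab. Statist.,} {\bf 48} (2012), 1148--1185.
\bibitem{CGL} X.~Chen, J.~Guo and S.~Lee, Discrete approximation of differential two-stage stochastic linear complementarity problems, arXiv:2611.16501, 2026.
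\bibitem{CPW} X.~Chen, T.K.~Pong and R.J-B~Wets, Two-stage stochastic variational inequalities: an ERM-solution procedure, {\it Math. Program.,} {\bf 165} (2017), 71--111.
\bibitem{CSS} X.~Chen, A.~Shapiro and H.~Sun, Convergence analysis of sample average approximation of two-stage stochastic generalized equations, {\it SIAM J. Optim.,} {\bf 29} (2019), 135--161.
\bibitem{CSX} X.~Chen, H.~Sun and H.~Xu, Discrete approximation of two-stage stochastic and distributionally robust linear complementarity problems, {\it Math. Program.,} {\bf 177} (2019), 255--289.
\bibitem{CPS} R.W.~Cottle, J.S.~Pang and R.E.~Stone, {\it The Linear Complementarity Problem,} Academic Press, 1992.
\bibitem{DGN} O.~Devolder, F.~Glineur and Yu.~Nesterov, First-order methods of smooth convex optimization with inexact oracle, {\it Math. Program.,} {\bf 146} (2014), 37--75.
\bibitem{DJ} D.L.~Donoho and I.M.~Johnstone, Minimax risk over $\ell_p$-balls for $\ell_q$-error, {\it Probab. Theory Related Fields,} {\bf 99} (1994), 277--303.
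\bibitem{JL} J.~Jiang and S.~Li, Regularized sample average approximation approach for two-stage stochastic variational inequalities, {\it J. Optim. Theory Appl.,} {\bf 190} (2021), 650--671.
\bibitem{JSWC} J.~Jiang, Y.~Shi, X.~Wang and X.~Chen, Regularized two-stage stochastic variational inequalities for Cournot-Nash equilibrium under uncertainty, {\it J. Comput. Math.,} {\bf 37} (2019), 813--842; arXiv:1907.07317.
\bibitem{JS} J.~Jiang and H.~Sun, Monotonicity and complexity of multistage stochastic variational inequalities, {\it J. Optim. Theory Appl.,} {\bf 196} (2023), 433--460.
\bibitem{LeT} M.~Ledoux and M.~Talagrand, {\it Probability in Banach Spaces,} Springer, 1991.
\bibitem{LRS} T.~Liang, A.~Rakhlin and K.~Sridharan, Learning with square loss: localization through offset Rademacher complexity, in {\it Proceedings of the 28th Conference on Learning Theory,} 2015.
\bibitem{LT} H.~Liu and J.~Tong, Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming, arXiv:2401.00664, 2024.
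\bibitem{McD} C.~McDiarmid, On the method of bounded differences, in {\it Surveys in Combinatorics,} Cambridge University Press, 1989, 148--188.
\bibitem{MZ} R.~Meir and T.~Zhang, Generalization error bounds for Bayesian mixture algorithms, {\it J. Mach. Learn. Res.,} {\bf 4} (2003), 839--860.
\bibitem{Mi} J.~Milz, Sample average approximations of strongly convex stochastic programs in Hilbert spaces, {\it Optim. Lett.,} {\bf 17} (2023), 471--492.
\bibitem{MS} D.~Monderer and L.S.~Shapley, Potential games, {\it Games Econom. Behav.,} {\bf 14} (1996), 124--143.
\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan and A.~Shapiro, Robust stochastic approximation approach to stochastic programming, {\it SIAM J. Optim.,} {\bf 19} (2009), 1574--1609.
\bibitem{RT} P.~Raghavan and C.D.~Thompson, Randomized rounding: a technique for provably good algorithms and algorithmic proofs, {\it Combinatorica,} {\bf 7} (1987), 365--374.
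\bibitem{RS} R.T.~Rockafellar and J.~Sun, Solving monotone stochastic variational inequalities and complementarity problems by progressive hedging, {\it Math. Program.,} {\bf 174} (2019), 453--471.
\bibitem{RW} R.T.~Rockafellar and R.J-B~Wets, Stochastic variational inequalities: single-stage to multistage, {\it Math. Program.,} {\bf 165} (2017), 331--360.
\bibitem{Sa} A.~Salim, A strong law of large numbers for random monotone operators, arXiv:1910.04405, 2019.
\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan, Learnability, stability and uniform convergence, {\it J. Mach. Learn. Res.,} {\bf 11} (2010), 2635--2670.
\bibitem{Sl} M.E.~Slade, What does an oligopoly maximize?, {\it J. Ind. Econ.,} {\bf 42} (1994), 45--61.
\bibitem{Ts} A.B.~Tsybakov, {\it Introduction to Nonparametric Estimation,} Springer, 2009.
\end{thebibliography}

\end{document}
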